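# Sharp Lower Bounds for Variable Bandwidth Selection in Local Polynomial Regression with Rough Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately can one estimate the bandwidth that minimizes the conditional mean squared error of a local polynomial fit? We study this question for homoscedastic normal errors and for kernels with a roughness index $H\in(0,1)$. Every index occurs among continuous kernels; Lipschitz kernels are excluded. The ideal bandwidth then fluctuates like the minimizer of a fractional Brownian motion with parabolic drift, on a scale $\delta_n$. If the relevant derivative of the regression function can be estimated at rate $\rho_n$, the best mean squared relative error of a selector has order $\rho_n\max(\rho_n,\delta_n)$. In particular, when $H<1/5$, no selector for the local linear fit attains the familiar rate $n^{-2/9}$ in root mean square over functions with four bounded derivatives. We also find the best constant for selectors based on a given pilot estimator. If the pilot is asymptotically unbiased and $\rho_n=o(\delta_n)$, substituting it into the mean squared error misses this constant by exactly the factor $\sqrt2$, and a smoothed selector attains it. Risks are averaged over a shrinking interval of values of the derivative, so the lower bounds also apply to the maximal risk.

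*Key words and phrases*: Bagging, conditional mean squared error, fractional Brownian motion, local polynomial fitting, lower bound, variable bandwidth.

# 1 Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where
$$Y=m(X)+\sigma\varepsilon .$$
Here $X$ has a density $f$ on $[-1,1]$, and $\varepsilon$ is standard normal and independent of $X$. The local polynomial fit of degree $p$ at the point $0$ minimizes
$$\sum_{i=1}^n\Big(Y_i-\sum_{j=0}^pa_jX_i^j\Big)^2K(X_i/h).$$
Its coefficient $a_\nu$ estimates $m^{(\nu)}(0)/\nu!$. We take $p-\nu$ odd throughout. The mean squared error of this coefficient, given the design $X_1,\ldots,X_n$, is denoted by $\mathrm{MSE}(h)$, and its minimizer by $h_{opt}$.

Fan and Gijbels (1995) estimate $h_{opt}$ by keeping the exact design matrices in $\mathrm{MSE}(h)$ and inserting pilot estimates of $\sigma^2$ and of $\beta=m^{(p+1)}(0)/(p+1)!$. The asymptotic theory is due to Fan, Gijbels, Hu and Huang (1994), henceforth FGHH. For bounded continuous symmetric kernels, their Theorem 2 states that $h_{opt}$ agrees with the usual asymptotic formula to relative order $n^{-2/(2p+3)}$. Their Theorem 3 states that the relative error of the selector is asymptotically normal, at the rate $\rho_n$ of the pilot estimate of $\beta$. For a local linear fit with a local cubic pilot, $\rho_n$ is of order $n^{-2/9}$.

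This suggests that selecting the bandwidth is exactly as hard as estimating $\beta$. We show that for rough kernels it can be harder by a power of $n$. The reason is that $\log h_{opt}$, as a function of $\beta$, is close to a random staircase whose steps have width and height of some order $\delta_n$. When $\rho_n\ll\delta_n$, the data leave it undecided which step is the right one with probability of order $\rho_n/\delta_n$. A wrong decision costs $\delta_n^2$, so the risk has order $\rho_n\delta_n$ rather than $\rho_n^2$. We prove this, determine the best constant, and construct a selector that attains it. It also follows that the two theorems of FGHH need more than continuity of the kernel.

For a constant bandwidth in density estimation, Hall and Marron (1991) obtained lower bounds, and Fan and Marron (1992) found the best constant at rate $n^{-1/2}$. That constant is attained by plug-in rules. Local bandwidths were studied by Hall (1993) and by Fan, Hall, Martin and Patil (1996), and optimal rates by Hazelton (1996). Devroye and Lugosi (2000) proved an impossibility result for variable bandwidths under $L_1$ loss. The theories of relative error just mentioned concern nonrandom targets that depend smoothly on the unknown curve, so the effect studied here does not arise in them.

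Several of our tools are borrowed. The localization of minimizers follows Kim and Pollard (1990). For $H=1/2$ our limit is the law of Chernoff (1964), and the limiting staircase is the process of Groeneboom (1989). That cusps lead to fractional Brownian motion goes back to Prakasa Rao (1968). The smoothed selector is a form of bagging (Breiman, 1996). Its effect on a jump was analyzed by Bühlmann and Yu (2002), and Hall and Robinson (2009) applied bagging to cross-validation.

Section 2 states the results. Section 3 gives examples of kernels and specializes to local linear regression. Proofs are collected in Section 4.

# 2 Selection rules and main results

Write $\mathbf u=(1,u,\ldots,u^p)^T$, and let $\mathbf e$ be the unit vector that picks out the coefficient of $u^\nu$. Put
$$S=\int\mathbf u\mathbf u^TK,\qquad S^*=\int\mathbf u\mathbf u^TK^2,\qquad \mathbf c=\int\mathbf u\,u^{p+1}K,$$
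$$b_K=\mathbf e^TS^{-1}\mathbf c,\qquad v_K=\mathbf e^TS^{-1}S^*S^{-1}\mathbf e,\qquad k_1=2(p+1-\nu),\qquad k_2=2\nu+1 .$$
We use the polynomials
$$P(u)=\mathbf e^TS^{-1}\mathbf u,\qquad P^*(u)=\mathbf e^TS^{-1}S^*S^{-1}\mathbf u,\qquad \Pi(u)=u^{p+1}-\mathbf c^TS^{-1}\mathbf u .$$
For symmetric $K$, the orthogonal polynomial $\Pi$ has simple real zeros placed symmetrically about $0$. Hence its coefficient $-b_K$ of $u^\nu$ is not zero. The influence of a design point at $uh$ on the normalized mean squared error is
$$I(u)=\frac{2}{2p+3}\left\{\frac{2KP\,\Pi}{k_1b_K}+\frac{K^2P^2-2KPP^*}{k_2v_K}\right\}(u).\tag{2.1}$$

Fix an integer $s\ge p+3$ and a constant $L>0$. Let $\mathcal G_s$ consist of the functions $g\in C^s[-1,1]$ with $g^{(p+1)}(0)=0$ and $|g^{(j)}|\le L$ for $p+2\le j\le s$.

**Assumptions:**

(i) $K$ is a symmetric density that vanishes outside $[-1,1]$ and is Hölder continuous, of some positive order, on $[-1,1]$.

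(ii) For some $H\in(0,1)$ and $\kappa>0$, as $t\to0$,
$$\int\{K(ue^t)-K(u)\}^2du=O(|t|^{2H}),\qquad \int\{I(ue^t)-I(u)\}^2du\sim\kappa|t|^{2H}.$$

(iii) $f(0)>0$, and $f$ is twice continuously differentiable near $0$. Further, $m(x)=\beta x^{p+1}+g(x)$, where $g\in\mathcal G_s$ may depend on $n$.

We work near a fixed value $\beta_0>0$ and set
$$h_o=\left(\frac{k_2\sigma^2v_K}{k_1\beta_0^2b_K^2f(0)\,n}\right)^{\frac1{2p+3}},\quad N=nh_of(0),\quad \delta_n=\Big(\frac{\kappa}{N}\Big)^{\frac1{4-2H}},\quad \lambda=\frac{2}{(2p+3)\beta_0}.$$

All bandwidths are restricted to $\mathcal H_n=[c_1n^{-1/(2p+3)},c_2n^{-1/(2p+3)}]$, where $c_1,c_2>0$ are any constants that make $h_o$ an interior point. Some restriction is needed, because the bias can vanish at a distant bandwidth (Sain and Scott, 2002). If $K(1)>0$, then $\mathrm{MSE}(h)$ jumps at the points $h=|X_i|$, and we admit both one-sided limits as its values there. Ties are resolved by taking the smallest minimizer. We write $h_{opt}(\beta)$ to show the dependence on $\beta$.

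Let $B_H$ be a two-sided fractional Brownian motion, with $B_H(0)=0$ and $E\{B_H(u)-B_H(v)\}^2=|u-v|^{2H}$. Define
$$T(a)=\arg\min_{u\in\mathbb R}\{B_H(u)+u^2-2au\},$$
$$V(x)=E\{T(x)-T(0)\}^2,\qquad \Sigma_H=E\sum_{0<a<1}\{T(a+)-T(a-)\}^2 .$$
We shall see that $0<\Sigma_H<\infty$, that $V$ is even and continuous with $V(x)\ge x^2$, and that
$$V(x)\sim\Sigma_H|x|\quad(x\to0),\qquad V(x)\sim x^2\quad(|x|\to\infty).\tag{2.2}$$

**Theorem 1.** *Let Assumptions (i)–(iii) hold, with $\beta=\beta_0$. There are constants $t_n=O(h_o^2)$ such that*
$$\delta_n^{-1}\{\log(h_{opt}/h_o)-t_n\}\xrightarrow{D}T(0).$$
*The limit is almost surely nonzero. For $p=1$ one may take $t_n=0$.*

We measure relative error on the logarithmic scale. For an interval $\mathcal B_n$, the risk of a selector $\hat h$ is
$$R_n(\hat h,g)=\frac1{|\mathcal B_n|}\int_{\mathcal B_n}E_{\beta,g}\log^2(\hat h/h_{opt})\,d\beta .$$
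On $\mathcal H_n$ this loss lies between constant multiples of $(\hat h/h_{opt}-1)^2$.

An event is called *overwhelming* if its probability is $1-O(n^{-C})$ for every $C$, uniformly in $\beta\in\mathcal B_n$. The loss is bounded, so conventions made outside such an event, for instance for singular designs, play no role.

**Assumptions:**

(iv) $\rho_n\to0$ and $\liminf n^{1/2}\rho_n>0$. Both endpoints of $\mathcal B_n$ tend to $\beta_0$, and $|\mathcal B_n|/\max(\rho_n,\delta_n)\to\infty$.

(v) Given the design, the pilot estimator $\hat\beta$ satisfies $(\hat\beta-\beta)/\rho_n\sim N(\alpha_n,v_n^2)$, where $\alpha_n$ and $v_n$ do not depend on $\beta$. There is a constant $\alpha$ such that, on an overwhelming event, $|\alpha_n-\alpha|+|v_n-1|$ is bounded by a nonrandom null sequence.

Let $Z$ be standard normal with density $\varphi$, and put
$$\eta_n=\lambda\rho_n/\delta_n,\qquad \psi_n=\rho_n\max(\rho_n,\delta_n).$$

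**Theorem 2.** *Let Assumptions (i)–(v) hold. Every selector $\hat h$ that depends on the responses only through $\hat\beta$ satisfies*
$$R_n(\hat h,g)\ge\{\tfrac12+o(1)\}\,\delta_n^2\,EV(\sqrt2\,\eta_nZ).\tag{2.3}$$
*The selector may use the whole design, as well as $g$, $\sigma$ and $f$.*

**Remark 1.** If $g$ and $\sigma$ are known, the least squares estimator of $\beta$ is sufficient given the design. It satisfies (v) with $\alpha=0$ and $\rho_n=\sigma(nEX^{2p+2})^{-1/2}$. With this $\rho_n$, therefore, (2.3) holds for *all* selectors. Since $\delta_n\gg n^{-1/2}$, no selector attains the rate $n^{-1/2}$ in root mean square, even in this one-parameter model.

We next describe selectors. For real $b$, let $\hat h(b)$ minimize the conditional mean squared error after one of the following substitutions. The stated bounds must hold, for some $\zeta>0$, on an overwhelming event.

**(A)** Replace $\beta$ by $b$ and keep the true $g$ and $\sigma$.

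**(B)** Replace $m$ by $bx^{p+1}$ and $\sigma^2$ by $\hat\sigma^2$. We require
$$|\hat\sigma^2-\sigma^2|+h_o^2+h_o^{1/2}\delta_n\le n^{-\zeta}\rho_n .$$

**(C)** Replace $m$ by $bx^{p+1}+\sum_{j=p+2}^{s-1}\hat\beta_jx^j$ and $\sigma^2$ by $\hat\sigma^2$. With $\beta_j=m^{(j)}(0)/j!$, we require
$$|\hat\sigma^2-\sigma^2|+\sum_{j=p+2}^{s-1}h_o^{\,j-p-1}|\hat\beta_j-\beta_j|+h_o^{\,s-p-1}\le n^{-\zeta}\rho_n .$$

The *substitution selector* is $\hat h_{sub}=\hat h(\hat\beta)$. Under (B) it is the selector of FGHH. The *smoothed selector* is defined by
$$\log\hat h_{sm}=\int\log\hat h(\hat\beta+\hat\rho z)\,\varphi(z)\,dz .$$
Here $\hat\rho$ is an estimated standard error of $\hat\beta$. We assume that $|\hat\rho/\rho_n-1|$ is bounded by a nonrandom null sequence on an overwhelming event.

**Theorem 3.** *Under Assumptions (i)–(v) and any one of (A), (B), (C),*
$$R_n(\hat h_{sub},g)=\delta_n^2\,EV\big(\eta_n(\alpha+Z)\big)+o(\psi_n),$$
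$$R_n(\hat h_{sm},g)=\delta_n^2\Big\{EV\big(\eta_n(\alpha+\sqrt2Z)\big)-\tfrac12EV(\sqrt2\,\eta_nZ)\Big\}+o(\psi_n).$$
*If moreover $\delta_n^2\log n\ll\rho_n\ll\delta_n$ and $\beta$ is drawn uniformly from $\mathcal B_n$, then*
$$\log(\hat h_{sub}/h_{opt})=o_P(\rho_n).\tag{2.4}$$

**Remark 2.** For $\alpha=0$ the smoothed selector attains (2.3), whatever the relative size of $\rho_n$ and $\delta_n$. If $\rho_n\gg\delta_n$, both risks are asymptotic to $\lambda^2\rho_n^2(1+\alpha^2)$, in agreement with the normal law of FGHH. If $\rho_n\ll\delta_n$ and $\alpha=0$, then (2.2) gives
$$R_n(\hat h_{sub},g)\sim\sqrt{\frac2\pi}\;\Sigma_H\lambda\rho_n\delta_n,\qquad R_n(\hat h_{sm},g)\sim\frac1{\sqrt\pi}\;\Sigma_H\lambda\rho_n\delta_n .$$
With the same pilot, the risk of substitution can thus be divided by $\sqrt2$ and by no larger factor. The factor does not depend on $K$, $H$, $p$ or $\nu$.

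The last theorem allows arbitrary selectors and an unknown $g$.

**Theorem 4.** *Let $\rho_n=n^{-(s-p-1)/(2s+1)}$. Under Assumptions (i)–(iv),*
$$\inf_{\hat h}\sup_{g\in\mathcal G_s}R_n(\hat h,g)\asymp\rho_n\max(\rho_n,\delta_n).$$
*The lower bound holds even if $f$ and $\sigma$ are known. The upper bound is attained by a substitution selector of type (C).*

**Remark 3.** The lower bounds hold a fortiori for the supremum over $\beta\in\mathcal B_n$. The upper bounds are proved for the average over this shrinking interval. We do not prove them for each single $\beta$.

# 3 Application to Local Linear Regression

Let $p=1$ and $\nu=0$, and write $\mu_2=\int u^2K$ and $\nu_0=\int K^2$. Then
$$I(u)=\tfrac15K(u)\{u^2/\mu_2-5+2K(u)/\nu_0\},\qquad \delta_n\asymp n^{-2/(10-5H)} .$$

**Example 1: Beta kernels.** Let $K\propto(1-u^2)_+^\gamma$ with $0<\gamma<1/2$. Here $1/\mu_2-5=2\gamma-2\neq0$. Near $u=1$, therefore, $I$ is a nonzero multiple of $(1-u)_+^\gamma$ plus a remainder with derivative $O((1-u)^{2\gamma-1})$. The squared $L_2$ increments of the remainder are $o(|t|^{2\gamma+1})$. Since $\int\{(y+1)_+^\gamma-y_+^\gamma\}^2dy<\infty$, a change of scale gives (ii) with $H=\gamma+1/2$.

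**Example 2: truncated kernels.** If $K$ is Lipschitz on $[-1,1]$ and $I(1)\ne0$, then (ii) holds with $H=1/2$ and $\kappa=2I(1)^2$. This covers the Gaussian kernel cut off at $\sqrt5$ or more standard deviations, for which $\mu_2<1/5$. A distant cutoff makes $\kappa$ very small, so the effect is then of theoretical interest only. The uniform kernel has $I(1)=0$ and is not covered.

**Example 3: continuous kernels of every index.** This example is valid for all $p$ and $\nu$. Given $H\in(0,1)$, take an integer $M>\max\{1,1/(2H)\}$ and a small $\gamma>0$. Put
$$W(v)=\sum_{j\ge1}j^{-MH-1/2}\cos(j^Mv),\qquad K(u)\propto(1-u^2)_+^2\{1+\gamma u^2W(\log|u|)\}.$$
The function $W$ is Hölder continuous of every order below $H-1/(2M)$, so (i) holds.

Write $\Delta_tW=W(\cdot+t)-W$. Parseval's identity and a Riemann sum give, for some $c>0$,
$$\int_0^{2\pi}(\Delta_tW)^2=2\pi\sum_jj^{-2MH-1}\{1-\cos(j^Mt)\}\sim c|t|^{2H}.$$
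Every other Fourier coefficient of $(\Delta_tW)^2$ is $O(t^2)$, since a nonzero integer has only finitely many representations $\pm i^M\pm j^M$. Hence $|t|^{-2H}(\Delta_tW)^2dv$ converges weakly to a positive multiple of Lebesgue measure on the circle.

Now $K(ue^t)-K(u)=\omega(u)\Delta_tW(\log|u|)+O(|t|)$, where $\omega\propto u^2(1-u^2)_+^2$. The first integral in (ii) is therefore of exact order $|t|^{2H}$. Write $I=P_1K+P_2K^2$, with polynomials $P_1$ and $P_2\not\equiv0$. The same argument gives the second relation in (ii), with $\kappa$ a positive multiple of $\int\omega^2(P_1+2P_2K)^2$. If this integral vanished, $K$ would be a bounded rational function on $(0,1)$. It would then be Lipschitz, contrary to the order just found.

The results of Section 2 have three consequences.

*The ideal bandwidth.* The kernels of Examples 1 and 3 satisfy the assumptions of FGHH. By Theorem 1, $h_{opt}/h_o-1$ has exact order $n^{-2/(10-5H)}$, which exceeds the order $n^{-2/5}$ in their Theorem 2. The discrepancy comes from their Lemma 1. Without control of increments, a perturbation of size $x$ can move the minimizer of a parabola by $\sqrt x$.

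*The best rate.* For $s=4$ and $H<1/5$, Theorem 4 shows that the best root mean squared relative error has order
$$n^{-\frac19-\frac1{10-5H}}\gg n^{-2/9}.$$
For $H=1/2$ the loss of rate occurs for every $s\ge5$. In the one-parameter model of Remark 1, the best rate for $H=1/2$ is $n^{-23/60}$.

*The normal limit.* Take Example 3 with $H<1/5$, let $m(x)=\beta x^2$, and use the local cubic pilot of FGHH with bandwidth $n^{-1/9}$. Then (v) and (B) hold with $\alpha=0$ and $\rho_n\asymp n^{-2/9}$, by the pilot calculations in the proof of Theorem 4. Cut a small fixed interval $\mathcal B$ around $\beta_0$ into pieces of length about $1/\log n$. Applying (2.4) to the worst piece, along subsequences on which it converges to a point, gives
$$\int_{\mathcal B}P_\beta\{|\hat h_{sub}/h_{opt}-1|>x\rho_n\}\,d\beta\to0\qquad(x>0).$$
By Fatou's lemma, a nondegenerate normal limit at rate $\rho_n$ fails for almost every $\beta\in\mathcal B$. The error is usually much smaller than $n^{-2/9}$, while its root mean square is much larger.

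# 4 Proofs

Write $\ell=\log n$ and $\delta=\delta_n$. The letters $c$ and $C$ denote positive constants that may change from line to line. Since $N\asymp h_o^{-(2p+2)}$,
$$N^{-1/2}\asymp\delta^{2-H},\qquad \ell^3/N=o(\delta^2),\qquad \ell\delta=o(h_o),\qquad \ell^2\delta^3=o(n^{-1/2}).\tag{4.1}$$

We first place the true and the estimated criteria in one family. Put $h=h_oe^t$, so that $t$ ranges over a fixed compact interval $\mathcal T$ with $0$ in its interior. Let $U_i=X_i/h_o$ and $D=s-p-2\ge1$. Apart from a polynomial of degree $p$, which causes no bias, $h_o^{-p-1}m(h_ou)$ equals
$$\mu_\theta(u)=\sum_{j=0}^D\theta_ju^{p+1+j}+\theta_{D+1}r_n(u).$$
Here $\theta_0=\beta$, $\theta_j=h_o^j\beta_{p+1+j}$ for $1\le j\le D$, and $\theta_{D+1}=h_o^{D+1}$. The rescaled Taylor remainder $r_n$ does not depend on $\beta$ and is bounded in $C^2$ on compact sets.

With $\mathbf U_i=(1,U_i,\ldots,U_i^p)^T$ and $K_i=K(U_ie^{-t})$, define
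$$A=\frac1N\sum_i\mathbf U_i\mathbf U_i^TK_i,\qquad A^*=\frac1N\sum_i\mathbf U_i\mathbf U_i^TK_i^2,\qquad d_\theta=\frac1N\sum_i\mathbf U_i\mu_\theta(U_i)K_i,$$
$$Q_\theta(t)=\frac2{2p+3}\left\{\frac{(\mathbf e^TA^{-1}d_\theta)^2}{k_1\beta_0^2b_K^2}+\theta_{D+2}\frac{\mathbf e^TA^{-1}A^*A^{-1}\mathbf e}{k_2v_K}\right\}.$$
For the true coefficients and $\theta_{D+2}=1$, this is a constant multiple of $\mathrm{MSE}(h_oe^t)$. Substitutions (B) and (C) correspond to other values of $\theta$, with $\theta_{D+2}=\hat\sigma^2/\sigma^2$.

We have $Q_\theta(t)=\Psi(\theta,\mathbf s(t))$ for a fixed rational function $\Psi$, which is smooth where $A$ is positive definite. The entries of $\mathbf s(t)$ have the form $N^{-1}\sum_i\phi(U_i)K_i^k$, with $k\in\{1,2\}$ and $\phi(u)=u^j$ or $u^jr_n(u)$. Put
$$\bar{\mathbf s}=E\mathbf s,\qquad \xi=\mathbf s-\bar{\mathbf s},\qquad \bar Q_\theta=\Psi(\theta,\bar{\mathbf s}).$$
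The change of variable $u=ve^t$ removes $t$ from the kernel and shows that $\bar{\mathbf s}$ is bounded in $C^2(\mathcal T)$. For $\theta=(\beta,0,\ldots,0,1)$, it also shows that $\bar Q_\theta$ converges, with its first two derivatives, to
$$q_\beta(t)=\frac2{2p+3}\left\{\frac{\beta^2}{\beta_0^2}\,\frac{e^{k_1t}}{k_1}+\frac{e^{-k_2t}}{k_2}\right\}.$$
At $(\beta,t)=(\beta_0,0)$ we have $\partial_tq=0$, $\partial_t^2q=2$ and $\partial_t\partial_\beta q=2\lambda$.

Hence there is a ball $\Theta$ around $\theta^0=(\beta_0,0,\ldots,0,1)$ such that, on $\Theta\times\mathcal T$ and for large $n$,
$$\partial_t^2\bar Q\ge c,\qquad \partial_t\partial_{\theta_0}\bar Q\ge c,\qquad |\partial_t\partial_{\theta_j}\bar Q|\le C,\qquad |\partial_t\partial_{\theta_1}\bar Q|\le Ch_o .\tag{4.2}$$
For the last bound, note that $u^{p+2}$ contributes no bias when $f$ is constant, because $p-\nu$ is odd. Also $f(h_ou)/f(0)=1+O(h_o)$ in $C^1$.

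Let $\tau_\theta$ and $t_\theta$ minimize $Q_\theta$ and $\bar Q_\theta$. We take $\Theta$ small enough for $t_\theta$ to be an interior point. When $\theta_0=\beta$ and the other coordinates have their true values, we write $\tau(\beta)$ and $t(\beta)$. Thus $\tau(\beta)=\log\{h_{opt}(\beta)/h_o\}$. The implicit function theorem gives $|t'(\beta)|\le C$, and $t'(\beta)\to-\lambda$ as $\beta\to\beta_0$ and $n\to\infty$.

Finally, let $F$ have its first two derivatives bounded by $1$, and write $\|\xi\|=\sup_{\mathcal T}|\xi|$. Adding and subtracting $F(\bar{\mathbf s}(t')+\xi(t))$ gives
$$\begin{aligned}F(\mathbf s(t'))-F(\mathbf s(t))={}&F(\bar{\mathbf s}(t'))-F(\bar{\mathbf s}(t))\\&+\nabla F(\tilde{\mathbf s})\cdot\{\xi(t')-\xi(t)\}+O(\|\xi\|\,|t'-t|),\end{aligned}\tag{4.3}$$
where $|\tilde{\mathbf s}-\bar{\mathbf s}(t')|\le\|\xi\|$.

**Lemma 1.** *For an interval $J\subset\mathcal T$ of length $r$ and for $1\le z\le\ell^2$,*
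$$P\Big\{\sup_{t,t'\in J}|\xi(t')-\xi(t)|>C\big(N^{-1/2}r^H\sqrt z+\ell^3/N\big)\Big\}\le Ce^{-z}.\tag{4.4}$$
*On an overwhelming event $\Omega_n$, for all $t,t'$,*
$$\|\xi\|\le C\ell\delta^{2-H}=o(\delta),\qquad |\xi(t')-\xi(t)|\le C\ell\delta(\delta+|t'-t|).\tag{4.5}$$
*Moreover, $\sup_{\theta\in\Theta}E|\tau_\theta-t_\theta|^4\le C\delta^4$.*

**Proof.** Bisect $J$ repeatedly, $O(\ell)$ times, until the cells have length at most $n^{-C'}$ for a large $C'$. At level $k$ there are $2^k$ increments. Each is a sum of independent centered terms bounded by $C/N$, and by (ii) its variance is at most $C(r2^{-k})^{2H}/N$. By Bernstein's inequality, all of them are bounded by
$$C\{N^{-1/2}(r2^{-k})^H\sqrt{z+k}+(z+k)/N\},$$
except with probability $C2^ke^{-z-k}$.

Except with probability $e^{-\ell^2}$, no final cell contains more than $\ell^2$ of the points $\log|U_i|$. By (i), the oscillation of $\xi$ within each final cell is then at most $C\ell^2/N$. Summing over $k$ proves (4.4).

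For (4.5), take $z=\ell^2$. Apply (4.4) to $\mathcal T$ and to a cover of $\mathcal T$ by intervals of length $\delta$, and apply Bernstein's inequality to $\xi(0)$.

Suppose now that $\Omega_n$ occurs and $x\delta<|\tau_\theta-t_\theta|\le2x\delta$, where $x\ge1$. Since $Q_\theta(\tau_\theta)\le Q_\theta(t_\theta)$, (4.2) and (4.3) force $\xi$ to oscillate by at least $cx^2\delta^2$ within distance $2x\delta$ of $t_\theta$. By (4.4) this has probability at most $C\exp\{-\min(cx^{4-2H},\ell^2)\}$. Summing over the $O(\ell)$ dyadic values of $x$ gives the moment bound. □

**Lemma 2.** *There is $c_0>0$ for which the following holds on $\Omega_n$, for large $n$. Let $\theta,\theta'\in\Theta$ and $y=\theta_0'-\theta_0>0$, and suppose that*
$$h_o|\theta_1'-\theta_1|+\sum_{j\ge2}|\theta_j'-\theta_j|\le c_0y .$$
*Then $\tau_{\theta'}\le\tau_\theta+C\ell\delta^2(1+|\theta_1'-\theta_1|/y)$.*

**Proof.** Suppose $x=\tau_{\theta'}-\tau_\theta>0$. By the minimizing properties, the increment of $Q_{\theta'}-Q_\theta$ from $\tau_\theta$ to $\tau_{\theta'}$ is nonpositive. By (4.2), the corresponding increment of $\bar Q_{\theta'}-\bar Q_\theta$ is at least $cyx$. Apply (4.3) and (4.5) to $F=\Psi(\theta',\cdot)-\Psi(\theta,\cdot)$, whose derivatives are $O(|\theta'-\theta|)$. This gives
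$$cyx\le C(y+|\theta_1'-\theta_1|)\,\ell\delta\,(\delta+x).$$
Since $\ell\delta=o(h_o)$, the coefficient of $x$ on the right is $o(y)$. The claim follows. □

In particular, on $\Omega_n$ and in a fixed neighborhood of $\beta_0$,
$$\tau(\cdot)\text{ lies within }C\ell\delta^2\text{ of a nonincreasing function.}\tag{4.6}$$

We turn to the limit process. Comparing minimizers shows that $T$ is nondecreasing. Since $B_H$ has stationary increments, $T(a)-a$ is stationary. A fixed $a$ is therefore almost surely a continuity point, and the minimizer is unique there. Gaussian tail bounds for the supremum of $B_H$ show that $T(0)$ has all moments. It follows that $V$ is even and continuous, that $x^2\le V(x)\le x^2+C$, and that $\Sigma_H\le V(1)<\infty$.

**Lemma 3.** *Almost surely, $B_H(u)+u^2-2au$ has at most two minimizers for every $a$, and $T$ increases only by jumps. Also $T(0)\ne0$ almost surely, and $\Sigma_H>0$.*

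**Proof.** Fix disjoint compact intervals $J_1<J_2<J_3$ with rational endpoints. Let $m_j(a)$ be the minimum over $J_j$. The difference $m_1-m_3$ is continuous and increases with slope bounded away from zero, so it has exactly one root $a^*$.

Choose a smooth compactly supported $\chi$ that equals $1$ on $J_2$ and $0$ on $J_1\cup J_3$. Its Fourier transform satisfies $\int|\hat\chi(w)|^2|w|^{2H+1}dw<\infty$. By the spectral representation of $B_H$, the function $\chi-\chi(0)$ then lies in the Cameron–Martin space. Hence $B_H=B'+G\{\chi-\chi(0)\}$, where $G$ is nondegenerate normal and independent of $B'$.

The root $a^*$ is a function of $B'$, and $m_2(a^*)-m_1(a^*)$ equals $G$ plus a function of $B'$. So, almost surely, the three minima coincide for no $a$. A countable union proves the first assertion.

If $u$ is a minimizer for some $a$, then $\liminf_{v\downarrow0}\{B_H(u+v)-B_H(u)\}/v>-\infty$. For fixed $u$ this has probability zero, by the local law of the iterated logarithm. Thus $T(0)\neq0$. By Fubini's theorem, the set of all minimizers is Lebesgue null. Every other real number lies in some interval $(T(a-),T(a+))$. So the jumps account for the whole increase of $T$. As $E\{T(1)-T(0)\}=1$, we get $\Sigma_H>0$. □

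**Lemma 4.** *Let $F_n$ and $F$ be nondecreasing on $[-1,2]$. Suppose that $F$ is continuous at $0$ and $1$, and that whenever $a_n\to a\in(-1,2)$, the distance from $F_n(a_n)$ to $\{F(a-),F(a+)\}$ tends to zero. Then, for positive $x_n\to0$,*
$$\frac1{x_n}\int_0^1\{F_n(a+x_n)-F_n(a)\}^2da\to\sum_{0<a<1}\{F(a+)-F(a-)\}^2 .$$
*If $F$ increases only by jumps, then $\{F_n(a+x_n)-F_n(a)\}/x_n\to0$ in measure on $[0,1]$.*

**Proof.** The measures $dF_n$ converge weakly to $dF$ near $[0,1]$. Let $a$ be a jump point of $F$, and let $a_n$ be the point where $F_n$ crosses the middle of that jump. Then $a_n\to a$, and the hypothesis forces $F_n(a_n\pm)\to F(a\pm)$. Thus each atom of $dF$ is the limit of a single atom of $dF_n$.

Separate the atoms of $dF_n$ that correspond to the $k$ largest jumps in $(0,1)$. Alone, they contribute the sum of the $k$ squared jumps in the limit. Call the remaining measure $\mu_n$. Then $\limsup_n\sup_{0\le a\le1}\mu_n(a,a+x_n]$ is at most the size of the next largest jump. Also
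$$x_n^{-1}\int_0^1\mu_n(a,a+x_n]\,da\le\mu_n[0,1+x_n].$$
The contribution of $\mu_n$ therefore vanishes as $n\to\infty$ and then $k\to\infty$. Minkowski's inequality gives the first claim.

If $F$ increases only by jumps, $\mu_n[0,1+x_n]$ vanishes in the same double limit. The $k$ separated atoms affect a set of $a$ of measure at most $kx_n$. This proves the second claim. □

For nondecreasing $F$ and $0<x\le1$ we also have
$$\int_0^1\{F(a+x)-F(a)\}^2da\le x\{F(2)-F(0)\}^2 .\tag{4.7}$$
Stationarity, Lemma 4 with $F_n=F=T$, and dominated convergence now complete the proof of (2.2).

**Proof of Theorem 1.** We prove more, for later use. Let $b_n\to\beta_0$ and $t_n=t(b_n)$. Write $Q^{(a)}$ for the true criterion at $\beta=b_n-a\delta/\lambda$, and define
$$T_n(a)=\delta^{-1}\{\tau(b_n-a\delta/\lambda)-t_n\}.$$
Expand $\bar Q$ by Taylor's formula, and use (4.3) and Lemma 1. Uniformly for $(u,a)$ in compact sets,
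$$\delta^{-2}\{Q^{(a)}(t_n+\delta u)-Q^{(a)}(t_n)\}=B_n(u)+u^2-2au+o_P(1),\tag{4.8}$$
where
$$B_n(u)=\delta^{-2}\,\nabla\Psi^0\cdot\{\xi(t_n+\delta u)-\xi(t_n)\}.$$
Here $\nabla\Psi^0$ is the limit of the gradient of $\Psi(\theta^0,\cdot)$ at $\bar{\mathbf s}(0)$. It does not involve $r_n$.

Differentiating $\mathbf e^TA^{-1}d_\theta$ and $\mathbf e^TA^{-1}A^*A^{-1}\mathbf e$ gives
$$\nabla\Psi^0\cdot\mathbf s(t)=\frac1N\sum_i\{P_1(U_i)K_i+P_2(U_i)K_i^2\},$$
where $P_1$ and $P_2$ are the polynomials for which (2.1) reads $I=P_1K+P_2K^2$. Consider the increment of a summand between $t_n+\delta u$ and $t_n+\delta u'$. Because $t_n\to0$, it differs from the corresponding increment of $I(\cdot\,e^{-t})$ by $o(\delta^H)+O(\delta)$ in $L_2(\mathbb R)$. Hence (ii) gives
$$\operatorname{Var}\{B_n(u)-B_n(u')\}=\frac{\kappa\delta^{2H}}{N\delta^4}\{|u-u'|^{2H}+o(1)\}\to|u-u'|^{2H}.$$
The individual terms of $B_n$ are $O(1/(N\delta^2))=o(1)$, so Lindeberg's theorem applies. Asymptotic equicontinuity follows from (4.4), with $r=x\delta$ and $z=2\log(1/x)$ for small $x$. Thus $B_n$ converges weakly to $B_H$, uniformly on compact sets.

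By Lemma 1, $T_n(a)$ is bounded in $L_4$ for bounded $a$. By (4.6), $T_n$ is stochastically bounded, uniformly on compact sets. Along any subsequence we may therefore pass to a further subsequence and use an almost sure representation. In it, (4.8) converges locally uniformly and $T_n$ is locally bounded. Consequently,
$$\text{if }a_n\to a,\text{ every limit point of }T_n(a_n)\text{ minimizes }B_H(u)+u^2-2au.\tag{4.9}$$
In particular, $T_n(0)\xrightarrow{D}T(0)$.

It remains to bound $t(\beta_0)$. In $C^1$ we have $f(h_ou)/f(0)=1+wu+O(h_o^2)$, with $w=O(h_o)$. Dropping this remainder and $\theta_2,\ldots,\theta_{D+1}$ changes $\partial_t\bar Q$ by $O(h_o^2)$. What is left is smooth in $(w,\theta_1)$, and the reflection $u\mapsto-u$ shows that it is even in this pair. Hence $\partial_t\bar Q=q_{\beta_0}'+O(h_o^2)$, and $t(\beta_0)=O(h_o^2)$. For $p=1$ we have $h_o^2\asymp N^{-1/2}=o(\delta)$. □

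The remaining theorems rest on the next lemma. Let $\langle\cdot\rangle$ denote expectation when $\beta$ is uniform on $\mathcal B_n$, and put
$$\Lambda_n(x,y)=\big\langle\{\tau(\beta+x)-\tau(\beta+y)\}^2\big\rangle .$$

**Lemma 5.** *Let Assumptions (i)–(iv) hold, and let $x_n,y_n\to0$.*

(a) *For $|x|,|y|\le c$, we have $\Lambda_n(x,y)\le C\{\delta|x-y|+|x-y|^2+\ell^2\delta^4\}$.*

(b) *If $\liminf n^{1/2}|x_n-y_n|>0$, then $\Lambda_n(x_n,y_n)\sim\delta^2V(\lambda(x_n-y_n)/\delta)$.*

(c) *If $\ell\delta^2\ll|x_n-y_n|\ll\delta$, then $\tau(\beta+x_n)-\tau(\beta+y_n)=o_P(|x_n-y_n|)$.*

**Proof.** Put $z=\lambda|x-y|/\delta$. If $z>1$, part (a) follows from Lemma 1 and $|t'|\le C$. If $z\le1$, cover $\mathcal B_n$ by consecutive blocks of length $\delta/\lambda$. For a suitable $b_n$, the average over one block is
$$\delta^2\int_0^1\{T_n(a+z)-T_n(a)\}^2da.\tag{4.10}$$
By (4.6) and (4.7), on $\Omega_n$ the integral is at most
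$$Cz\{T_n(2)-T_n(0)\}^2+C\ell^2\delta^2 .\tag{4.11}$$
Taking expectations proves (a).

For (b), we may assume that $z_n=\lambda|x_n-y_n|/\delta$ converges to some $z\in[0,\infty]$. The limits below hold for every sequence $b_n\to\beta_0$, and hence uniformly over $\mathcal B_n$.

If $z=\infty$, use $t'\to-\lambda$, Lemma 1 and (2.2). If $0<z<\infty$, then (4.9) gives $T_n(z_n)-T_n(0)\xrightarrow{D}T(z)-T(0)$, and the fourth moments are bounded.

Suppose that $z=0$. By (4.6), $T_n$ is within $C\ell\delta$ of a nondecreasing function $F_n$, and $\ell^2\delta^2=o(z_n)$ by (4.1). By (4.9) and Lemma 3, the functions $F_n$ and $T$ satisfy the hypothesis of Lemma 4. So the integral in (4.10), divided by $z_n$, converges in law to the sum of the squared jumps of $T$ in $(0,1)$. By (4.11) it is uniformly integrable, and its mean tends to $\Sigma_H$. The number of blocks tends to infinity, so the one incomplete block is negligible. In view of (2.2), this proves (b).

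Under the conditions of (c) we have $\ell\delta=o(z_n)$. Part (c) then follows in the same way from the last assertion of Lemma 4. □

Since $\tau$ is bounded and $\ell^2\delta^4=o(\psi_n)$, part (a) gives, for all real $z$ and $z'$,
$$\Lambda_n(\rho_nz,\rho_nz')\le C\psi_n(1+z^2+z'^2).\tag{4.12}$$
By (2.2), the same bound holds for $\delta^2V(\eta_n(z-z'))$. Thus (b) may be integrated against normal densities, with an error $o(\psi_n)$.

**Proof of Theorem 2.** Condition on the design and give $\beta$ the uniform prior on $\mathcal B_n$. Let $\phi_n$ be the $N(0,\rho_n^2v_n^2)$ density. The observation $\hat\beta-\rho_n\alpha_n$ has conditional density $\phi_n(\cdot-\beta)$, and its marginal density $\pi_n$ is at most $1/|\mathcal B_n|$.

The risk is at least the expected posterior variance of $\tau(\beta)$. A variance is half the expected squared difference of two independent copies. The expected posterior variance therefore equals
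$$\frac1{2|\mathcal B_n|^2}\iint_{\mathcal B_n^2}\{\tau(\beta)-\tau(\beta')\}^2\int\frac{\phi_n(w-\beta)\phi_n(w-\beta')}{\pi_n(w)}\,dw\,d\beta\,d\beta',$$
which is at least
$$\frac1{2|\mathcal B_n|}\iint_{\mathcal B_n^2}\{\tau(\beta)-\tau(\beta')\}^2(\phi_n*\phi_n)(\beta'-\beta)\,d\beta\,d\beta'.$$

Put $\beta'=\beta+\sqrt2\rho_nz$. Keep only $|z|\le M$, and only those $\beta$ at distance at least $2M\rho_n$ from the ends of $\mathcal B_n$. The shortened interval still satisfies (iv), and its length is asymptotic to $|\mathcal B_n|$. On an overwhelming event, the density of $z$ on this range is at least $\{1-o(1)\}\varphi(z)$.

Now take expectations over the design. Lemma 5(b) and (4.12) give the lower bound
$$\tfrac12\delta^2\int_{-M}^MV(\sqrt2\,\eta_nz)\varphi(z)\,dz-o(\psi_n).$$
Let $M\to\infty$, and note that $\delta^2EV(\sqrt2\eta_nZ)\asymp\psi_n$. □

**Proof of Theorem 3.** Put $\hat\tau(b)=\log\{\hat h(b)/h_o\}$ and $y_n=n^{-\zeta/2}\rho_n$, with any $\zeta>0$ in case (A). Apply Lemma 2 in both directions. On an overwhelming event, for all $b$ in a fixed neighborhood of $\beta_0$,
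$$\tau(b+y_n)-e_n\le\hat\tau(b)\le\tau(b-y_n)+e_n .\tag{4.13}$$
In cases (A) and (C), $e_n=C\ell\delta^2$. In case (B) the coordinate $\theta_1$ is in error by $O(h_o)$, so $e_n=C\ell\delta^2(1+h_o/y_n)$, which is $o(\rho_n)$ by the condition in (B). In every case $e_n^2=o(\psi_n)$.

Let $p_n$ be the density of $(\hat\beta-\beta)/\rho_n$ given the design. Let $\hat\varphi$ and $\varphi_2$ be the $N(0,\hat\rho^2/\rho_n^2)$ and $N(0,4)$ densities. On an overwhelming event,
$$|p_n(z)-\varphi(z-\alpha)|+|\hat\varphi(z)-\varphi(z)|\le o(1)\,\varphi_2(z),\tag{4.14}$$
with a nonrandom $o(1)$. In particular, $p_n$ and $\hat\varphi$ are at most $C\varphi_2$. The errors of the two selectors are
$$\hat\tau(\hat\beta)-\tau(\beta)\qquad\text{and}\qquad\int\{\hat\tau(\hat\beta+\rho_nz)-\tau(\beta)\}\hat\varphi(z)\,dz .$$

Replace $\hat\tau$ by $\tau$ in these expressions. By (4.13), Jensen's inequality and Lemma 5(a), the change has mean square at most
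$$C(\delta y_n+y_n^2+\ell^2\delta^4+e_n^2)+Ce^{-c/\rho_n^2}=o(\psi_n).\tag{4.15}$$
The exponential term accounts for arguments outside the fixed neighborhood of $\beta_0$. By (4.12) and (4.14), replacing $\hat\varphi$ by $\varphi$, and then $p_n$ by $\varphi(\cdot-\alpha)$, also changes the risks by $o(\psi_n)$.

Let $Z,Z',Z''$ be independent and standard normal. We have shown that
$$R_n(\hat h_{sub},g)=E\Lambda_n\big(\rho_n(\alpha+Z),0\big)+o(\psi_n).$$
For the smoothed selector, use the identity $(EG)^2=EG^2-\frac12E(G-G')^2$, where $G'$ is an independent copy of $G$. It gives
$$\begin{aligned}R_n(\hat h_{sm},g)={}&E\Lambda_n\big(\rho_n(\alpha+Z+Z'),0\big)\\&-\tfrac12E\Lambda_n\big(\rho_n(\alpha+Z+Z'),\,\rho_n(\alpha+Z+Z'')\big)+o(\psi_n).\end{aligned}$$
Both risk formulas now follow from Lemma 5(b) and (4.12).

For (2.4), choose $M$ so large that $|\hat\beta-\beta|\le(M-1)\rho_n$ with probability close to one. On that event, (4.6) and (4.13) place $\hat\tau(\hat\beta)$ between $\tau(\beta+M\rho_n)-o(\rho_n)$ and $\tau(\beta-M\rho_n)+o(\rho_n)$. By Lemma 5(c), both bounds equal $\tau(\beta)+o_P(\rho_n)$. □

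**Proof of Theorem 4.** Put $h_*=n^{-1/(2s+1)}$. Then $\rho_n=h_*^{s-p-1}$, and $h_o/h_*$ tends to zero like a power of $n$.

*Lower bound.* Take a smooth $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $y=c\rho_n$ and
$$g_0=0,\qquad g_1(x)=y\,x^{p+1}\{\chi(x/h_*)-1\}.$$
For $p+2\le j\le s$ we have $|g_1^{(j)}|\le Cc\,h_*^{s-j}$, so $g_1\in\mathcal G_s$ when $c$ is small.

Compare the models $(\beta,g_0)$ and $(\beta+y,g_1)$. For large $n$, $g_1$ vanishes on every window $[-h,h]$ with $h\in\mathcal H_n$. The two targets are therefore $\tau(\beta)$ and $\tau(\beta+y)$, both computed with $g=0$. The regression functions differ by $yx^{p+1}\chi(x/h_*)$. On an overwhelming set of designs, the conditional Kullback–Leibler distance is thus at most $Cnh_*y^2h_*^{2p+2}\le C$. The two conditional normal laws then satisfy $\int\min(dP_0,dP_1)\ge c$.

Consequently, the two conditional risks of any selector add up to at least $c\{\tau(\beta+y)-\tau(\beta)\}^2$. Average over the design and over those $\beta$ for which both $\beta$ and $\beta+y$ lie in $\mathcal B_n$. Lemma 5(b) gives
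$$R_n(\hat h,g_0)+R_n(\hat h,g_1)\ge c\,\delta^2V(\lambda y/\delta)\ge c\,\psi_n .$$

*Upper bound.* Use a local polynomial pilot of degree $s-1$ with bandwidth $h_*$. By Bernstein's inequality, its normalized moment matrices converge on an overwhelming event to positive definite limits. Given such a design, its coefficient $\hat\beta_j$ is normal, with bias $O(h_*^{s-j})$ and standard deviation asymptotic to a positive multiple of $h_*^{s-j}$. Neither depends on $\beta$, and the bounds are uniform over $\mathcal G_s$. Hence $|\hat\beta_j-\beta_j|\le\ell h_*^{s-j}$ on an overwhelming event.

Let $\hat\sigma^2$ be the normalized weighted residual sum of squares of this fit. On an overwhelming event, it differs by $O(\ell h_*^s)$ from the weighted mean of the $\sigma^2\varepsilon_i^2$. By Bernstein's inequality, that mean differs from $\sigma^2$ by $O(\ell(nh_*)^{-1/2})=O(\ell h_*^s)$.

The left side of the condition in (C) is therefore $O(\ell\rho_n\{h_*^{p+1}+h_o/h_*\})$, and the condition holds. Take $\hat\beta=\hat\beta_{p+1}$. On an overwhelming event, the conditional density of $(\hat\beta-\beta)/\rho_n$ is bounded by a multiple of a fixed normal density. This is all that (4.15) requires of the pilot. Together with (4.12), it gives $R_n(\hat h_{sub},g)\le C\psi_n$ uniformly over $\mathcal G_s$. □

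## REFERENCES

Breiman, L. (1996). Bagging predictors. *Machine Learning*, **24**, 123–140.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.*, **30**, 927–961.

Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.*, **16**, 31–41.

Devroye, L. and Lugosi, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In *High Dimensional Probability II*. Birkhäuser, Boston.

Fan, J. and Gijbels, I. (1995). Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation. *J. Roy. Statist. Soc. B*, **57**, 371–394.

Fan, J., Gijbels, I., Hu, T.-C. and Huang, L.-S. (1994). An asymptotic study of variable bandwidth selection for local polynomial regression with application to density estimation. Manuscript of June 2, 1994, to which our citations refer. A later version appeared in *Statistica Sinica*, **6** (1996), 113–127.

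Fan, J., Hall, P., Martin, M.A. and Patil, P. (1996). On local smoothing of nonparametric curve estimators. *J. Amer. Statist. Assoc.*, **91**, 258–266.

Fan, J. and Marron, J.S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.*, **20**, 2057–2070.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields*, **81**, 79–109.

Hall, P. (1993). On plug-in rules for local smoothing of density estimators. *Ann. Statist.*, **21**, 694–710.

Hall, P. and Marron, J.S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields*, **90**, 149–173.

Hall, P. and Robinson, A.P. (2009). Reducing variability of crossvalidation for smoothing-parameter choice. *Biometrika*, **96**, 175–186.

Hazelton, M.L. (1996). Optimal rates for local bandwidth selection. *J. Nonparametr. Statist.*, **7**, 57–66.

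Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, **18**, 191–219.

Prakasa Rao, B.L.S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.*, **39**, 76–87.

Sain, S.R. and Scott, D.W. (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.*, **29**, 441–460.
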